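# The Best Penalty-Independent Local Rate of Recursive Quadratic Programming with PSB, DFP and BFGS Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact Hessians, the inner iteration of recursive quadratic programming converges at a speed that does not depend on the penalty parameter $\mu$. This was proved by Martínez and Santos, who conjectured that secant versions are also uniform. In this paper it is asked what is the best rate that holds for all small $\mu$ simultaneously. The PSB, DFP and BFGS updates are considered, with unit steps and good initial approximations of the solution and the Hessian. The problem has $n$ variables and $m$ equality constraints, $1\le m<n$, and the solution is regular and satisfies the second-order sufficient condition. For DFP and BFGS, the Hessian of the Lagrangian is assumed to be positive definite. It is proved that the sum of the quotients of consecutive errors is bounded independently of $\mu$, so that $k$ iterations multiply the error by at most $(C/k)^k$. Except for the constant, this bound is attained at $\mu=1/k$ for every such problem. However, for each fixed $\mu$, including $\mu=0$, the factor is at most $\exp(-c_\mu k^2)$. Finally, if $n\ge3$, Q-superlinear convergence is not uniform in $\mu$, so that this part of the conjecture is false.

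**Key Words.** Recursive quadratic programming, penalty methods, quasi-Newton methods, superlinear convergence.

## 1 Introduction

*Recursive Quadratic Programming* (RQP) methods minimize an augmented Lagrangian by means of linear systems that remain well conditioned when the penalty parameter goes to zero (see Refs. [1], [2] and [3]). Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Given a multiplier estimate $\lambda$, let $\ell=f+\lambda^Th$. For $\mu>0$, the stationary points of $\ell+\|h\|^2/(2\mu)$ correspond to the solutions of

$$g(x,y)\equiv\nabla\ell(x)+h'(x)^Ty=0,\qquad h(x)-\mu y=0. \tag{2}$$

For $\mu=0$, these are the optimality conditions of (1). The inner iteration of RQP is

$$\begin{pmatrix}H_k&h'(x^k)^T\\ h'(x^k)&-\mu I\end{pmatrix}\begin{pmatrix}s^k\\ y^{k+1}\end{pmatrix}=-\begin{pmatrix}\nabla\ell(x^k)\\ h(x^k)\end{pmatrix},\qquad x^{k+1}=x^k+s^k. \tag{3}$$

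Let $(\tilde x(\mu),\tilde y(\mu))$ be the solution of (2) that is being approximated, and define

$$q_k=\frac{\|x^{k+1}-\tilde x(\mu)\|}{\|x^k-\tilde x(\mu)\|}.$$

If $\tilde x(\mu)$ is reached, the process stops and the remaining quotients are taken to be zero.

Let $H(x,y)=\nabla^2\ell(x)+\sum_i y_i\nabla^2h_i(x)$. The choice $H_k=H(x^k,y^k)$ gives Newton's method for (2). In this case, Martínez and Santos (Ref. [3]) obtained a convergence radius independent of $\mu$. They also proved *uniform Q-superlinear convergence*, which means that $q_k\le c_k$ for a sequence $c_k\to0$ that does not depend on $\mu$.

Practical implementations use symmetric matrices that satisfy the secant equation

$$H_{k+1}s^k=\gamma^k\equiv g(x^{k+1},y^{k+1})-g(x^k,y^{k+1}). \tag{4}$$

Omitting the index $k$ and writing $r=\gamma-Hs$, the PSB, DFP and BFGS updates are, respectively,

$$H_+=H+\frac{rs^T+sr^T}{s^Ts}-\frac{r^Ts}{(s^Ts)^2}ss^T, \tag{5}$$

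$$H_+=\Big(I-\frac{\gamma s^T}{\gamma^Ts}\Big)H\Big(I-\frac{s\gamma^T}{\gamma^Ts}\Big)+\frac{\gamma\gamma^T}{\gamma^Ts}, \tag{6}$$

$$H_+=H-\frac{Hss^TH}{s^THs}+\frac{\gamma\gamma^T}{\gamma^Ts}. \tag{7}$$

In Section 5 of Ref. [3] it was conjectured, without specifying a rate, that uniformity extends to secant methods.

In this paper a quantitative question is considered: *how much error reduction can be guaranteed in $k$ secant iterations for all small penalty parameters at once, and which parameter sets the limit?* Let $W_k(\mu)$ be the supremum of

$$q_0q_1\cdots q_{k-1}=\frac{\|x^k-\tilde x(\mu)\|}{\|x^0-\tilde x(\mu)\|} \tag{8}$$

over all $x^0$ and $H_0$ within fixed small distances of the solution and the true Hessian. Under the assumptions of Section 2, the following results hold for each of the three updates, with positive constants independent of $\mu$ and $k$.

(a) $\sum_kq_k\le C$, and therefore $W_k(\mu)\le(C/k)^k$.

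(b) $W_k(1/k)\ge(c/k)^k$ for all large $k$.

(c) $W_k(\mu)\le\exp(-c\mu k^2/n)$ for $\mu>0$, and $W_k(0)\le\exp(-ck^2/n)$.

(d) If $n\ge3$, quotients larger than a fixed positive number can occur arbitrarily late.

So, the best uniform rate is $(C/k)^k$, although every fixed parameter gives a much faster one. The conjecture is true for the convergence radius and for R-superlinear convergence, and false for Q-superlinear convergence.

The classical theory of secant methods (Refs. [4], [5]), which was extended to constrained problems in Refs. [6] and [7], leads to a bound for $\sum q_k^2$. Accordingly, the explicit rates of Refs. [8] and [9] have the form $(C/k)^{k/2}$. The arguments for (a) and (c) improve those rates, for large $k$, even in the unconstrained case.

In Section 2 the results are proved. In Section 3 they are illustrated by a quadratic program. In Section 4 the relation with work on unconstrained minimization is discussed. Section 5 contains some conclusions and limitations.

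## 2 The Secant Iteration

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\|X\|_1$ is the sum of the singular values of $X$. If $X$ is symmetric, $|X|=(X^2)^{1/2}$. If $u$ is a unit vector, $\Pi_u=I-uu^T$.

Theorem 2.1 is the bounded deterioration argument of Ref. [4], with attention to $\mu$. Theorem 2.2 is the matrix inequality on which the upper bounds rest. The main results are Theorems 2.3–2.6.

**Main Assumptions.** We have $1\le m<n$, and $(x^*,y^*)$ solves (2) for $\mu=0$. The second derivatives of $f$ and $h$ are Lipschitz continuous near $x^*$. The matrix $h'(x^*)$ has rank $m$, and $H(x^*,y^*)$ is positive definite on its null space. When DFP or BFGS is used, $H(x^*,y^*)$ is positive definite on $\mathbb R^n$.

By the implicit function theorem, (2) has a continuous branch of solutions $(\tilde x,\tilde y)=(\tilde x(\mu),\tilde y(\mu))$, $\mu\in[0,\hat\mu]$, that starts at $(x^*,y^*)$. Write $\tilde H=H(\tilde x,\tilde y)$ and $J=h'(\tilde x)$. For small $\hat\mu$, the matrices

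$$K_\mu=\begin{pmatrix}\tilde H&J^T\\ J&-\mu I\end{pmatrix}$$

have uniformly bounded inverses. The upper left block of $K_\mu^{-1}$ is

$$M=(\tilde H+J^TJ/\mu)^{-1}\ \text{ if }\mu>0,\qquad M=Z(Z^T\tilde HZ)^{-1}Z^T\ \text{ if }\mu=0, \tag{9}$$

where the columns of $Z$ form an orthonormal basis of $\ker J$.

A start $(x^0,H_0)$ is called *admissible* if $H_0$ is symmetric and

$$0<\|x^0-\tilde x\|\le\varepsilon,\qquad \|H_0-\tilde H\|\le\delta.$$

The supremum $W_k(\mu)$ is taken over these starts. From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change from line to line. They do not depend on $\mu$, $k$, $\varepsilon$, $\delta$ or the start. The second-order condition implies that $\tilde H+J^TJ/\mu\succeq cI$ for small $\mu>0$. Thus, $c\mu I\preceq M\preceq CI$.

The DFP and BFGS iterations are invariant under linear changes of variables. For these two methods, the analysis is carried out in the variables $\tilde H^{1/2}x$, so that $\tilde H=I$. This change has a uniformly bounded condition number. The symbols $q_k$ and $W_k$ keep their original meaning, and differ from their transformed versions by bounded factors. Let us define

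$$e^k=x^k-\tilde x,\quad E_k=H_k-\tilde H,\quad u_k=\frac{s^k}{\|s^k\|},\quad \Pi_k=\Pi_{u_k},\quad \omega=\|E_0\|+\|e^0\|.$$

For PSB and DFP, put $D_k=E_k$ and $\chi(t)=t$. For BFGS, put $D_k=I-H_k^{-1}$ and $\chi(t)=t/(1-t)$. In all cases, $E_k=\chi(D_k)$.

**Theorem 2.1.** Let $\hat\mu,\varepsilon,\delta>0$ be small enough. Then, for all $\mu\in[0,\hat\mu]$ and all admissible starts, the iteration is well defined, $q_k\le1/2$ and $\|E_k\|\le C\omega$. Moreover, while $e^k\ne0$,

$$e^{k+1}=-ME_ks^k+O(\|e^k\|^2), \tag{10}$$

$$\|D_{k+1}-\Pi_kD_k\Pi_k\|_1\le C\|e^k\|. \tag{11}$$

**Proof.** Suppose that $e^k$ and $E_k$ are small, and let $v=y^{k+1}-\tilde y$. By (2) and (3),

$$H_ks^k+h'(x^k)^Tv=-\tilde He^k+O(\|e^k\|^2),\qquad h'(x^k)s^k-\mu v=-Je^k+O(\|e^k\|^2).$$

The matrix of this system is close to $K_\mu$, so $\|s^k\|+\|v\|\le C\|e^k\|$. Therefore,

$$K_\mu\begin{pmatrix}e^{k+1}\\ v\end{pmatrix}=\begin{pmatrix}-E_ks^k\\ 0\end{pmatrix}+O(\|e^k\|^2).$$

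This gives (10) and $q_k\le C(\|E_k\|+\|e^k\|)$. In particular, $s^k\neq0$. Also,

$$\gamma^k=\int_0^1H(x^k+ts^k,y^{k+1})s^k\,dt=\tilde Hs^k+O(\|e^k\|\,\|s^k\|).$$

If the last remainder were zero, (5) and (6) would give $D_{k+1}=\Pi_kD_k\Pi_k$. The same is true for (7), since its inverse form is (6) with $H^{-1}$ in place of $H$ and with $s$ and $\gamma$ interchanged. The formulae are Lipschitz continuous in $\gamma^k/\|s^k\|$, and each one modifies $D_k$ by a matrix of rank at most two. So, the matrix in (11) has norm $O(\|e^k\|)$ and rank at most four, which proves (11).

Consequently, $\|D_{k+1}\|\le\|D_k\|+C\|e^k\|$. The proof is completed by induction, since $\sum_{j\le k}\|e^j\|\le C\|e^0\|$ as long as the quotients do not exceed $1/2$. □

In the rest of the paper, $\hat\mu$, $\varepsilon$ and $\delta$ are sufficiently small and the starts are admissible. In particular, $\|D_k\|\le1/2$ and $\|e^{k+1}\|\le\|e^k\|/2$. Hence, $|E_k|\preceq2|D_k|$, $E_k^2\preceq4D_k^2$ and $\|e^k\|/2\le\|s^k\|\le3\|e^k\|/2$.

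For a square matrix $X$ and $t>0$, let

$$\Phi_t(X)=\log\det(I+t^{-2}X^TX),$$

$$\beta_t(X,w)=\min_v\{\|w-v\|^2+t^{-2}\|Xv\|^2\}=\|w\|^2-t^2w^T(t^2I+X^TX)^{-1}w.$$

Observe that $\beta_t(X,\cdot)$ is a positive semidefinite quadratic form.

**Theorem 2.2.** Let $D$ be symmetric, let $u,w$ be unit vectors, and let $D''=\Pi_w\Pi_uD\Pi_u\Pi_w$. Then,

$$\beta_t(D,u)+\beta_t(D,w)\le4\,[\Phi_t(D)-\Phi_t(D'')]\quad\text{for all }t>0, \tag{12}$$

$$u^T|D|u+w^T|D|w\le8\,(\|D\|_1-\|D''\|_1). \tag{13}$$

**Proof.** Write $X=\Pi_uD$, $D'=X\Pi_u$, $S=t^2I+D^2$ and

$$b=\beta_t(D,u)=(Du)^TS^{-1}Du<1.$$

The matrix $t^2I+X^TX=S-(Du)(Du)^T$ has determinant $(1-b)\det S$. Multiplication by $\Pi_u$ does not increase singular values. So,

$$\Phi_t(D')\le\Phi_t(X)=\Phi_t(D)+\log(1-b)\le\Phi_t(D)-b.$$

Applying the same argument to $D'$ and $w$, we obtain

$$b+\beta_t(D',w)\le\Phi_t(D)-\Phi_t(D''). \tag{14}$$

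On the other hand, $t^2I+X^TX\succeq(1-b)S$. Taking inverses gives

$$1-\beta_t(D,w)\ge(1-b)(1-\beta_t(X,w)),$$

and thus $\beta_t(D,w)\le b+\beta_t(X,w)$.

The definition of $\beta_t$ as a minimum shows that $\beta_t(X,u)\le b$. Using trial vectors $\Pi_uv$, it also shows that $\beta_t(X,\Pi_uw)\le\beta_t(D',w)$. Since $w=\Pi_uw+(u^Tw)u$,

$$\beta_t(D,w)\le b+2\beta_t(X,\Pi_uw)+2\beta_t(X,u)\le3b+2\beta_t(D',w).$$

Together with (14), this proves (12). Finally, (13) follows by integrating (12) in $t$, because

$$\int_0^\infty\frac{a^2\,dt}{t^2+a^2}=\frac\pi2|a|,\qquad\int_0^\infty\log\Big(1+\frac{a^2}{t^2}\Big)dt=\pi|a|.\qquad\square$$

**Theorem 2.3.** Let $\Delta=\|H_0-\tilde H\|_1+\|x^0-\tilde x\|$. For all $\mu\in[0,\hat\mu]$ and $k\ge1$,

$$\sum_{j=0}^\infty q_j\le C\Delta\qquad\text{and}\qquad\|x^k-\tilde x\|\le\Big(\frac{C\Delta}{k}\Big)^k\|x^0-\tilde x\|. \tag{15}$$

**Proof.** Consider an index $k$ with $e^{k+1}\ne0$, and define

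$$\rho_k=\frac{\|s^{k+1}\|}{\|s^k\|},\qquad z_k=E_ku_k-\rho_kE_{k+1}u_{k+1},\qquad\tau_k=|u_{k+1}^TE_ku_k|.$$

Then, $cq_k\le\rho_k\le Cq_k$ and $\|z_k\|\le C\omega$. Subtracting two consecutive instances of (10) and dividing by $\|s^k\|$, we get

$$\rho_ku_{k+1}=Mz_k+O(\|e^k\|). \tag{16}$$

Since $0\preceq M\preceq CI$, it follows that $\rho_k^2\le C(z_k^TMz_k+\|e^k\|^2)$. Multiplying (16) by $z_k^T$,

$$z_k^TMz_k\le\rho_k\tau_k+C\omega\rho_k^2+C\omega\|e^k\|.$$

As $\omega$ is small, these two inequalities imply

$$\rho_k^2+z_k^TMz_k\le C(\tau_k^2+\omega\|e^k\|). \tag{17}$$

No positive lower bound on $M$ has been used. This is the reason for the uniformity in $\mu$.

By (11),

$$\|D_{k+2}-\Pi_{k+1}\Pi_kD_k\Pi_k\Pi_{k+1}\|_1\le C\|e^k\|. \tag{18}$$

So, by the Cauchy–Schwarz inequality, the bound $|E_k|\preceq2|D_k|$ and (13),

$$\tau_k\le u_k^T|D_k|u_k+u_{k+1}^T|D_k|u_{k+1}\le8(\|D_k\|_1-\|D_{k+2}\|_1)+C\|e^k\|.$$

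Summation gives $\sum\tau_k\le C\Delta$. Moreover, $\sum(\omega\|e^k\|)^{1/2}\le C\omega\le C\Delta$. Thus, (17) proves the first inequality in (15). The second follows from the inequality between the arithmetic and geometric means. □

**Theorem 2.4.** If $\mu\in(0,\hat\mu]$, the $j$-th largest of the quotients $q_0,q_1,\ldots$ is at most $\exp(-c\mu j/n)$. Moreover, for all $k\geq1$,

$$W_k(\mu)\le\exp(-c\mu k^2/n)\qquad\text{and}\qquad W_k(0)\le\exp(-ck^2/n). \tag{19}$$

**Proof.** We begin with a counting argument. Let $0<\kappa\le1$, and suppose that, for all $k$ in an interval $\mathcal I$ of integers,

$$\|D_{k+2}-\Pi_{k+1}\Pi_kD_k\Pi_k\Pi_{k+1}\|_1\le C_02^{-k/2}, \tag{20}$$

$$q_k^2+\kappa\|E_ku_k\|^2\le C_0(\tau_k^2+2^{-k}). \tag{21}$$

It is claimed that

$$\#\{k\in\mathcal I: q_k>t\}\le C(n/\kappa)\log(1/t)\quad\text{for }0<t<1. \tag{22}$$

Since $q_k\le1/2$, we may assume that $t<1/2$. Discard the $O(\log(1/t))$ indices for which $2C_02^{-k}>t^2$. If $k$ is one of the remaining indices and $q_k>t$, then (21) gives $t^2\le2C_0\tau_k^2$ and $\kappa\|E_ku_k\|^2\le C_0\tau_k^2$. The Cauchy–Schwarz inequality, with weight $t^2I+E_k^2$, yields

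$$\tau_k^2\le\beta_t(E_k,u_{k+1})\,(t^2+\|E_ku_k\|^2).$$

Therefore, $4\beta_t(D_k,u_{k+1})\ge\beta_t(E_k,u_{k+1})\ge\kappa/(3C_0)$.

On symmetric matrices, the gradient of $\Phi_t$ is $2X(t^2I+X^2)^{-1}$, whose norm is at most $1/t$. So, by (12) and (20), every $k\in\mathcal I$ satisfies

$$\beta_t(D_k,u_{k+1})\le4[\Phi_t(D_k)-\Phi_t(D_{k+2})]+4C_02^{-k/2}/t.$$

The sum of the right-hand sides over the remaining indices is at most $8n\log(1+t^{-2})+C$. This proves (22). It follows that the $j$-th largest quotient in $\mathcal I$ is at most $\exp(-c\kappa j/n)$, and that the product of any $N$ of them is at most $\exp(-c\kappa N^2/n)$.

For $\mu>0$, take $\mathcal I=\{k:e^{k+1}\ne0\}$. By (17), (18) and $M\succeq c\mu I$, the conditions (20)–(21) hold with $\kappa=\mu$. This proves the assertions for $\mu>0$.

Now let $\mu=0$, and write $r_k=q_0\cdots q_{k-1}\le2^{-k}$. Call $k$ *fast* if $q_k\le r_k^{1/2}$. The range of $M$ is $\ker J$. So, if $k$ is not fast, (16) provides a unit vector $\bar u_{k+1}$ such that

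$$\|u_{k+1}-Z\bar u_{k+1}\|\le C\|e^k\|/q_k\le Cr_k^{1/2}\le C2^{-k/2}. \tag{23}$$

Define $\bar E_k=Z^TE_kZ$ and $\bar D_k=\chi^{-1}(\bar E_k)$. When $s=Z\bar s$, each of the formulae (5)–(7) induces the same formula on $Z^THZ$, with the pair $(\bar s,Z^T\gamma)$. If $k-1$ is not fast, the pair $(u_k,\gamma^k/\|s^k\|)$ differs from $(Z\bar u_k,\tilde HZ\bar u_k)$ by $O(2^{-k/2})$. Thus, as in the proof of (11),

$$\|\bar D_{k+1}-\Pi_{\bar u_k}\bar D_k\Pi_{\bar u_k}\|_1\le C2^{-k/2}.$$

Suppose that neither $k-1$ nor $k$ is fast. Then, (20) holds for the barred quantities. By (9) and (23),

$$\|Z^Tz_k\|^2\le Cz_k^TMz_k,\qquad \bar E_k\bar u_k=Z^Tz_k+O(\rho_k+2^{-k/2}),$$

and $\tau_k\le|\bar u_{k+1}^T\bar E_k\bar u_k|+C2^{-k/2}$. So, (17) gives (21) for the barred quantities, with $\kappa=1$. By the counting argument, the product of the quotients over $N\ge2$ consecutive indices, none of them fast, is at most $\exp(-cN^2/n)$.

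Finally, let $L_k=\log(1/r_k)$, and divide $[4N,8N)$ into four blocks of length $N$. At a fast index, $L_{k+1}\ge3L_k/2$. Either every block contains such an index, or the previous estimate applies to one block. Since $(3/2)^4>4$,

$$L_{8N}\ge\min\{4L_{4N},\,cN^2/n\}.$$

The sequence $L_k$ is nondecreasing and $L_k\ge k\log2$. Induction on $N=2,4,8,\ldots$ gives $L_k\ge ck^2/n$ for all $k$. □

The lower bounds are obtained from the *model iteration*

$$e^{k+1}=-ME_ks^k,\qquad s^k=e^{k+1}-e^k,\qquad D_{k+1}=\Pi_kD_k\Pi_k,\qquad E_k=\chi(D_k). \tag{24}$$

If $f$ is quadratic and $h$ is affine, (24) is exactly the method. In general, start the method with the matrix $H_0$ of the model and with $x^0=\tilde x+te^0$. By (10)–(11), as $t\downarrow0$, the errors divided by $t$ and the matrices converge to those of (24), for any fixed number of iterations in which the errors of (24) do not vanish. So, lower bounds for finitely many quotients need only be proved for the model.

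**Theorem 2.5.** For all $\mu\in(0,\hat\mu]$ and $k\ge1$, there is an admissible start such that

$$q_j\ge c\,\delta\mu\exp(-C\mu j),\qquad j=0,\ldots,k-1. \tag{25}$$

Consequently, $W_k(\mu)\ge(c\delta\mu)^k\exp(-C\mu k^2)$, and

$$W_k(1/k)\ge(c\delta/k)^k\quad\text{for }k\ge1/\hat\mu. \tag{26}$$

If $n-m\ge2$, then also $W_k(0)\ge(c\delta)^k\exp(-Ck^2)$.

**Proof.** Let $V$ be a plane spanned by orthonormal eigenvectors of $M$, with positive eigenvalues $1/a_1$ and $1/a_2$. If $e^0\in V$ and $D_0$ vanishes on $V^\perp$, these properties are preserved by (24). Use the eigenvectors as coordinates in $V$, and write

$$A=\operatorname{diag}(a_1,a_2),\qquad p_k=(\cos\phi_k,\sin\phi_k)^T,\qquad b_k=\frac{A^{1/2}p_k}{\|A^{1/2}p_k\|}.$$

Suppose that $A^{1/2}e^k=\alpha_kp_{k-1}$ and $D_k=d_kb_kb_k^T$, with $\alpha_k\ne0$ and $d_k>0$ small. Then,

$$A^{-1/2}E_kA^{-1/2}=\eta_kp_kp_k^T,\qquad \eta_k=\frac{\chi(d_k)}{p_k^TAp_k}.$$

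Solving the first two equations of (24), we obtain $A^{1/2}e^{k+1}=\alpha_{k+1}p_k$, where

$$\alpha_{k+1}=\frac{\eta_k}{1+\eta_k}\cos(\phi_k-\phi_{k-1})\,\alpha_k. \tag{27}$$

So, the angle between $A^{1/2}s^k$ and $-A^{1/2}e^k$ is at most $2\eta_k$. Choose $p_{k+1}$ orthogonal to $A^{1/2}s^k$, with

$$|\phi_{k+1}-\phi_{k-1}-\pi/2|\le2\eta_k. \tag{28}$$

Then, $b_{k+1}$ is orthogonal to $s^k$. Hence, $D_{k+1}=d_{k+1}b_{k+1}b_{k+1}^T$, where

$$d_{k+1}=(b_k^Tb_{k+1})^2d_k=(1-\sigma_k)d_k,\qquad\sigma_k=\frac{a_1a_2\sin^2(\phi_{k+1}-\phi_k)}{(p_k^TAp_k)(p_{k+1}^TAp_{k+1})}. \tag{29}$$

Two choices of the plane and the initial angles will be used.

*First choice.* Let $\mu>0$, and let $a_1$ and $a_2$ be the smallest and the largest eigenvalues of $M^{-1}$. Since $1\le m<n$, both $a_1$ and $\mu a_2$ lie between positive constants. Take $\phi_{-1}=-\pi/8$, $\phi_0=\pi/8$ and $d_0=c\delta$, with $c$ small. Assume that

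$$|\phi_j-\pi/8-j\pi/4|\le\pi/16\quad\text{for }-1\le j\le k. \tag{30}$$

The sines and cosines of these angles, and of their consecutive differences, are bounded away from zero. Therefore,

$$c\mu\le\sigma_j\le C\mu\le1/2\quad(j<k),\qquad c\mu d_j\le\eta_j\le C\mu d_j\quad(j\le k).$$

In particular,

$$2\sum_{j\le k}\eta_j\le C\mu d_0\sum_{j\geq0}(1-c\mu)^j\le Cd_0\le\pi/16.$$

By (28), the bound (30) holds for $k+1$, and hence for all indices. It follows that $d_j\ge d_0\exp(-C\mu j)$. Since $|\cos\phi_{j-1}|\ge c$, we also have $c|\alpha_j|\le\|e^j\|\le C|\alpha_j|$. Thus, (27) gives (25). The bounds for $W_k(\mu)$ follow by multiplication.

*Second choice.* Let $a_1,a_2$ be arbitrary, and take $\phi_{-1}=-\pi/4$, $\phi_0=0$. At the angles $\phi_j=j\pi/4$, the number $\sigma_j$ equals $a_1/(a_1+a_2)$ or $a_2/(a_1+a_2)$. So, $\sigma_j$ stays in a compact subinterval of $(0,1)$ while the angles remain close to these values. In that situation, $\sum\eta_j$ is bounded by a multiple of $d_0$.

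The same induction shows that, for sufficiently small $d_0$, the angles remain close for all $j$. Therefore, $q_j\ge c'd_0\vartheta^j$, where $c',\vartheta>0$ depend on $a_1,a_2$. In particular, the process does not terminate. For $\mu=0$, such a plane exists if $n-m\ge2$, and the choice $d_0=c\delta$ proves the last assertion. □

**Remarks.** For fixed $\varepsilon$ and $\delta$, Theorems 2.3–2.5 show that $\log(1/W_k(\mu))$ lies between two positive multiples of

$$k\log k+\mu k^2,$$

uniformly for large $k$ and $1/k\le\mu\le\hat\mu$. Moreover, taking about $1/\mu$ terms in (25), we see that $\sum q_k^p$ has no bound independent of $\mu$ when $0<p<1$. So, the exponent one in the sum in (15) is optimal.

The upper bounds limit the number of slow steps, but not their position. It is known that secant matrices need not converge to the true Hessian (see Refs. [5] and [10]). In the next proof, a sequence with this defect is perturbed.

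**Theorem 2.6.** Assume that $n\ge3$. For every $\mu\in(0,\hat\mu]$ and every integer $N$, there is an admissible start such that $q_k\ge c\delta$ for some $k\ge N$. Consequently, there are admissible starts $(x^0(\mu),H_0(\mu))$ for which Q-superlinear convergence is not uniform in $\mu$.

**Proof.** Let $v=w$ be a unit eigenvector for the largest eigenvalue of $M$, and let $V$ be spanned by two eigenvectors orthogonal to it. The only properties of the unit vectors $v,w$ that will be used are

$$v,w\in V^\perp,\qquad v^TMv\ge c,\qquad|v^Tw|\ge1/2. \tag{31}$$

Put $d=c\delta$, with $c$ small. Let $\theta>0$ be a small constant, to be fixed below. The constants in the following estimates do not depend on it. Let $(e^V,D^V)$ be the start given by the second choice in the previous proof, with $d_0\le\theta^2d$. Consider (24) with

$$e^0=e^V+\xi w,\qquad D_0=D^V+d\,vv^T,\qquad \xi>0.$$

Let $Q$ be the orthogonal projector on $V^\perp$, and define

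$$\zeta_k=\|Qu_k\|,\qquad\nu_k=|v^Tu_k|,\qquad S_k=\sum_{j<k}\zeta_j.$$

Replacing $u_j$ by a closest unit vector in $V$ changes $\Pi_j$ by $\zeta_j$ in norm. Doing this for all $j<k$ changes $D_k$ by at most $2dS_k$. Thus,

$$E_k=\chi(d)vv^T+F_k+O(dS_k), \tag{32}$$

where $F_k$ is symmetric, vanishes on $V^\perp$ and satisfies $\|F_k\|\le2\theta^2d$.

Let $\Gamma=4\|M\|/(v^TMv)$, and consider the conditions

$$0<\zeta_k\le\Gamma\nu_k,\qquad S_k\le\theta\nu_k. \tag{33}$$

They hold for $k=0$, because $Qs^0=-\xi(w+O(d))$ and $\Gamma\ge4$. Suppose that they hold for $k$, and that $\nu_k\le\theta^2$. Then, $S_{k+1}\le C\nu_k$ and, by (32),

$$\|E_ku_k\|\le C\theta^2d,\qquad QE_ku_k=\pm\chi(d)\nu_kv+O(\theta d\nu_k).$$

By (24), $s^{k+1}=(I+ME_{k+1})^{-1}ME_ks^k$. By (32), the matrix $(I+ME_{k+1})^{-1}M$ is within $O(dS_{k+1})$ of a matrix that commutes with $Q$ and maps $v$ to $Mv/(1+\chi(d)v^TMv)$. Therefore,

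$$\frac{\|s^{k+1}\|}{\|s^k\|}\le C\theta^2d,\qquad\frac{Qs^{k+1}}{\|s^k\|}=\pm\frac{\chi(d)\nu_k}{1+\chi(d)v^TMv}\,\big(Mv+O(\theta)\big).$$

If $\theta$ is small enough, these relations imply $0<\zeta_{k+1}\le\Gamma\nu_{k+1}$ and

$$\nu_{k+1}\ge c\nu_k/\theta^2\ge S_{k+1}/\theta\ge2\nu_k.$$

So, there is a first index $k$ with $\nu_k>\theta^2$, and (33) holds at this index. By (24) and (32),

$$\frac{|v^Te^{k+1}|}{\|s^k\|}=|v^TME_ku_k|\ge\chi(d)\nu_k\,v^TMv-C\theta d\nu_k\ge c\theta^2d.$$

With $\theta$ fixed, this gives $q_k\ge c\delta$.

For $\xi=0$, the steps belong to $V$ and never vanish. By continuity, each fixed $\nu_j$ tends to zero with $\xi$. Hence, the index $k$ tends to infinity as $\xi\downarrow0$, and the first assertion is proved. The second follows by applying the first to distinct parameters $\mu_i\downarrow0$, with $N=i$. □

## 3 Numerical Example

Both lower bounds can be observed in the problem

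$$\text{Minimize }\tfrac12\|x\|^2\quad\text{subject to }x_4=1,\qquad x\in\mathbb R^4,$$

with $\lambda=0$. Here, $\tilde x(\mu)=(0,0,0,1/(1+\mu))^T$ and $M=\operatorname{diag}(1,1,1,\mu/(1+\mu))$, and the model (24) is exact.

Take the first choice of Theorem 2.5 in the plane $(x_1,x_4)$, so that $a_1=1$ and $a_2=1+1/\mu$. As $d_0\to0$, the angles tend to $\pi/8+j\pi/4$. Multiplying four consecutive factors in (29), we obtain, for each fixed $k$,

$$\lim_{d_0\to0}\frac{q_{k+4}}{q_k}=R(\mu)\equiv\frac{(1-t^2)^2}{(1+2t)^4},\qquad t=4\mu(1+\mu).$$

Table 3.1 is computed from this formula. Its last column is the number of iterations needed, at this rate, to divide the quotient by ten.

| $\mu$ | $R(\mu)$ | $4\log10/\log(1/R(\mu))$ |
|---|---|---|
| $10^{-1}$ | 0.0521 | 3 |
| $10^{-2}$ | 0.7305 | 29 |
| $10^{-3}$ | 0.9686 | 288 |
| $10^{-4}$ | 0.9968 | 2879 |
| $10^{-5}$ | 0.9997 | 28783 |

**Table 3.1.** *Decrease of the error quotients for each $\mu$.*

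The example also shows that uniform Q-superlinear convergence can fail when the start does not depend on $\mu$. Let

$$x^0=(r,-r,0,1)^T,\qquad H_0=I+\chi(d_0\,bb^T+d\,vv^T),$$

where $b=(1,0,0,0)^T$, $v=(0,0,1,1)^T/\sqrt2$, $r>0$ is small, and $d,d_0$ are as in Theorem 2.6. The conditions (31) hold for the plane $(x_1,x_2)$ and $w=(0,0,0,1)^T$. The perturbation $\xi=\mu/(1+\mu)$ is now supplied by the penalty parameter itself. Since $M$ is continuous at $\mu=0$, the same proof gives indices $k(\mu)\to\infty$, as $\mu\downarrow0$, for which $q_{k(\mu)}\ge c\delta$.

## 4 The Unconstrained Case

When $m=0$, (3) is the ordinary quasi-Newton iteration with unit steps, and $M=\nabla^2f(x^*)^{-1}$. The proofs of Theorems 2.1 and 2.3 remain valid, and (20)–(21) hold with $\kappa=1$. So, near a minimizer with a Lipschitz continuous and positive definite Hessian, and with a good initial matrix, the three methods satisfy

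$$\|x^k-x^*\|\le\exp(-ck^2/n)\,\|x^0-x^*\|. \tag{34}$$

The second choice in Theorem 2.5 shows that the power $k^2$ cannot be improved if $n\ge2$.

Rodomanov and Nesterov (Ref. [8]) and Jin and Mokhtari (Ref. [9]) obtained bounds of the form $(C/k)^{k/2}$ for classical updates. The bounds $(C/k)^k$ of Ref. [11] refer to function values, and correspond to the same rate for distances. Some of those results allow poor initial matrices or remote initial points, which are not covered here. Bounds with $k^2$ in the exponent were proved in Refs. [12] and [13] for greedy and random updates, which use Hessian information along specially chosen directions. Inequality (34) shows that, locally, the ordinary steps already give a rate of that form. For Broyden's nonsymmetric method, $2n$-step quadratic convergence was proved by Gay (Ref. [14]).

Some ingredients of the proofs have well-known precedents. Logarithms of determinants were used as potential functions by Byrd and Nocedal (Ref. [15]). The singular values of the initial error were related to the speed of secant methods by Griewank (Ref. [16]). Two-variable quadratics were used by Powell (Ref. [17]) to exhibit slow behavior of DFP and BFGS with poor initial matrices. The additional ingredient here is to measure the progress of *two* consecutive updates by $|u_{k+1}^TE_ku_k|$. By (17), this quantity controls the error quotient even when $M$ becomes singular.

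## 5 Final Remarks

The proof of Theorem 2.5 explains why the uniform rate is determined by an intermediate parameter. An error of size $\delta$ in the block of $H_k$ normal to the constraints produces a quotient of order $\mu\delta$. The steps can remain within an angle of order $\sqrt\mu$ of the tangent space, and then each update removes only a fraction of order $\mu$ of that error. For $\mu=0$, this block does not affect tangent steps. For fixed $\mu>0$, the error is eventually corrected. For $\mu=1/k$, it persists during all the $k$ iterations.

These quotients are small, and so the lower bound does not indicate that RQP is inefficient in practice. In fact, Theorem 2.3 guarantees that, for each $t>0$, at most $C\Delta/t$ iterations have $q_k>t$, whatever the value of $\mu\in[0,\hat\mu]$. What cannot be guaranteed is that those iterations come first.

The results are local, and concern unit steps in exact arithmetic. The starts in Theorem 2.5 depend on $\mu$, as is allowed in Ref. [3]. For problems other than quadratic programs, their distance to the solution also depends on $k$. The exact order of $\log(1/W_k(\mu))$ for all $0<\mu<1/k$ has not been determined, and Theorem 2.6 does not cover $n=2$. Damped updates for indefinite Lagrangian Hessians would require a separate analysis.
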